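# Marker-assisted classification with fewer subjects than markers

Claude

*Autonomous unpublished manuscript*

## Abstract

When disease status is never observed, a classification rule can be trained with auxiliary markers that are normal within each class and independent of the features given the class. The method of Wang et al. (2013) begins by fitting a mixture to the markers alone. For $p$ markers with a fixed total separation between classes, this step needs a number of subjects $n$ at least of order $p$. We determine how far the requirement can be lowered. Assuming bounded marker covariances and one bounded feature known to be positively correlated with disease, we obtain the minimax excess risk relative to linear rules, up to constant factors. For a fixed separation and a fixed number of features, this risk vanishes if and only if $n$ grows faster than $p^{4/5}$. With a common covariance matrix the threshold is $p^{2/3}$ under equal misclassification costs and $p^{3/4}$ under unequal costs. For classes known to be balanced and equal costs it is $p^{1/2}$. With $K$ classes, an informative categorical feature, and covariances whose differences have bounded nuclear norm, it is $p^{2K/(2K+1)}$. The lower bounds hold for all procedures and follow from an information inequality for moment-matched laws along a hidden direction.

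**Keywords:** Joint cumulants; Minimax lower bound; Missing class labels; Normal mixture; Sublinear sample size

## 1 Introduction

Many disorders have no gold standard diagnosis, so the labels needed to train a classifier do not exist. Wang et al. (2013) proposed to replace them with auxiliary markers $Z$, which are measured only on the training subjects. Their method estimates a two-component normal mixture from $Z$ and then fits a rule based on the features $X$ by a pseudo-EM algorithm. They allow unequal covariance matrices, and they argue for using all available markers because it is unclear which one to choose. Their theory keeps the number of markers fixed.

Suppose instead that there are $p$ markers, each possibly very weak, whose class means are a fixed Euclidean distance apart. If $n=o(p)$, no test based on the markers alone can distinguish such a mixture from a single normal law, even with known covariance (Verzelen and Arias-Castro 2017, Proposition 1). The first step of the method then cannot estimate the difference between the classes. The object of interest, however, is a rule based on $X$, and the marker distribution is a nuisance. We ask how many subjects that rule requires.

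Several lines of work are related. Wei and Kosorok (2013) studied a scalar normal surrogate for labels determined by a hyperplane. Methods for learning from unlabeled mixtures typically assume known class proportions (Lu et al. 2019) or regions occupied by a single class (Bonnet-Guerrini et al. 2026). Hardt and Price (2015) obtained sharp rates for the parameters of two normal components. Balanov, Bendory and Edidin (2026) related weak-signal sample sizes to the first moment at which two models differ.

Sublinear sample sizes are known for other tasks. Kong and Valiant (2018) estimated unexplained variance from labeled data with $o(p)$ observations. Canonne et al. (2023) found a $p^{2/3}$ term in the sample size for robust mean testing. Their test examines the variance along an estimated mean direction, as does our procedure under a common covariance. Placing a moment-matched law along a hidden direction, with Gauss quadrature as the source of examples, is due to Diakonikolas, Kane and Stewart (2017), who used it for statistical query bounds. To our knowledge, the dependence of marker-assisted classification on the number of markers has not been determined.

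In this work we determine that dependence, without logarithmic gaps, under the conditions of Section 2.1. With fixed separation and a fixed number of features, the critical sample size in the model of Wang et al. (2013) is $p^{4/5}$. Three natural restrictions lower it to $p^{3/4}$, $p^{2/3}$ and $p^{1/2}$.

The main difficulty is the lower bound. Once $n\gg\sqrt p$, both competing hypotheses are easily distinguished from pure noise, so the usual second moment comparison with a Gaussian null gives nothing. We compare the two hypotheses directly, by bounding the Fisher information along a path between them. The same inequality gives the exponent $2K/(2K+1)$ in a model with $K$ classes.

## 2 Methodology

### 2.1 Model framework and assumptions

Let $D\in\{-1,1\}$ be the disease status, $X\in\mathbb R^q$ the features and $Z\in\mathbb R^p$ the markers. We observe $n$ independent copies of $(X,Z)$. Write $Y=I(D=1)$, $\pi=EY$ and $\eta(x)=E(Y\mid X=x)$. For a cost parameter $\tau\in(0,1)$, a rule $g:\mathbb R^q\to\{-1,1\}$ has risk

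$$R(g)=\tau\Pr\{g(X)=1,D=-1\}+(1-\tau)\Pr\{g(X)=-1,D=1\}.$$

The Bayes rule is $\mathrm{sign}(\eta-\tau)$. The excess risk $\mathcal E(g)$ is $R(g)$ minus the infimum of $R$ over linear rules, meaning rules whose positive region is a half-space.

Fix $M\ge5$ and $0<\gamma\le\tau(1-\tau)/2$. Let $p\ge1$, $q\ge2$, $n\ge6$ and $0<\delta\le1$. We assume:

- **(c.1)** $Z$ and $X$ are independent given $D$, and $Z\mid D=d\sim MVN(\mu_d,\Sigma_d)$ with $\Sigma_d\preceq M^2I$.
- **(c.2)** $\Delta=\mu_1-\mu_{-1}$ satisfies $\|\Delta\|\ge\delta$.
- **(c.3)** The first feature, denoted by $H$, satisfies $|H|\le1$ and $\rho=\mathrm{Cov}(H,Y)\ge\gamma$.

Condition (c.3) says that one symptom is known to be associated with the disease. It also fixes the names of the classes. We distinguish four cases, and $\mathcal P_k$ denotes the distributions allowed in case $k$. The last column anticipates Corollary 1.

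| $k$ | Restriction beyond (c.1)–(c.3) | Critical $n$ for fixed $q,\delta$ |
|---|---|---|
| 1 | $\pi=\tau$ (e.g., balanced classes and equal costs) | $p^{1/2}$ |
| 2 | $\Sigma_1=\Sigma_{-1}$ and $\tau=1/2$ | $p^{2/3}$ |
| 3 | $\Sigma_1=\Sigma_{-1}$ and $\tau\ne1/2$ | $p^{3/4}$ |
| 4 | none | $p^{4/5}$ |

### 2.2 Classification via projection and joint cumulants

**(Projection step)**—With $n_1=\lfloor n/3\rfloor$, estimate $\rho\Delta$ by

$$U=\frac1{2n_1}\sum_{i=1}^{n_1}(H_{2i}-H_{2i-1})(Z_{2i}-Z_{2i-1}).$$

For each remaining subject, replace $Z$ by $T=U^TZ/\|U\|$. Conditionally on $U$, we have $T\mid D=d\sim N(m_d,v_d)$ with $v_d\le M^2$. Put $a=m_1-m_{-1}$ and $b=v_1-v_{-1}$. For $a>0$, define

$$\alpha=\pi(1-\pi)a^2,\qquad\beta=(1-2\pi)a,\qquad c=b/a.$$

This is the parametrization of Hardt and Price (2015), and $a^2=\beta^2+4\alpha$. The Bayes rule compares $E(T\mid X)$ with a cutoff $\xi$, because

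$$E(T-\xi\mid X)=a\{\eta(X)-\tau\},\qquad \xi=m_{-1}+\tau a=ET+\beta/2+(\tau-1/2)a.\tag{1}$$

**(Cutoff step)**—Let $T_0=T-ET$, and let $\kappa_3,\kappa_4$ be the third and fourth cumulants of $T$. In the spirit of Geary (1942), we use ratios of joint cumulants:

$$\psi_1=\mathrm{Cov}(H,T_0),\quad\psi_2=\mathrm{Cov}(H,T_0^2),\quad\psi_3=\mathrm{Cov}(H,T_0^3)-3\psi_1ET_0^2,\quad r_j=\psi_j/\psi_1.$$

The appendix verifies that

$$\begin{aligned}F_1&:=3r_2^2-2r_3=a^2+3c^2,\\ F_2&:=3r_2\kappa_3-2\kappa_4=\alpha F_1,\\ F_3&:=r_2\kappa_4-r_3\kappa_3=cF_2,\end{aligned}\qquad\qquad\beta=r_2-c.\tag{2}$$

Hats denote sample versions computed from the remaining subjects. In case 1, take $\hat\xi=\bar T$. In the other cases, substitute $\bar T$, $\hat\beta$ and $\hat a\ge0$ into (1), where

- in cases 2 and 3, $\hat\beta=\hat r_2$ and $\hat a^2=(\hat F_1)_+$;
- in case 4, $\hat\beta=\hat r_2-\hat F_3/\hat F_2$ and $\hat a^2=(\hat\beta^2+4\hat F_2/\hat F_1)_+$.

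Undefined ratios are set to zero.

**(Classification step)**—Choose a linear rule $\hat g$ that maximizes $\sum_i(T_i-\hat\xi)I\{g(X_i)=1\}$ over the remaining subjects. This is a weighted classification problem of the type used in outcome weighted learning (Zhao et al. 2012).

## 3 Theoretical Properties

All proofs are in the appendix. Define

$$\lambda=\min\Big(\delta^2,\frac{n\delta^4}{p}\Big),\qquad \phi_k=\min\Big\{1,\ \sqrt{\frac q{n\lambda}}+\frac1{\sqrt{n\lambda^k}}\Big\}.$$

Here $\lambda$ is the order of the squared separation that is guaranteed to survive the projection step.

**Theorem 1**—For $k=1,\dots,4$, the rule of Section 2.2 satisfies $\sup_{\mathcal P_k}E\,\mathcal E(\hat g)\le C\phi_k$, where $C$ depends only on $\gamma$ and $M$.

One might hope to improve on this by iterating between labels and marker parameters, or by using the sample covariances of the markers. The next inequality will show that no such device improves the worst-case rate. We write TV for total variation distance.

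**Theorem 2**—Fix an integer $k\ge1$ and $C_0\ge1$. Let $f_x$ and $\tilde f_x$ be continuous densities on $\mathbb R$, each lying between $C_0^{-1}e^{-3s^2/5}$ and $C_0e^{-s^2/3}$, such that for every $x$,

$$|f_x(s)-\tilde f_x(s)|\le t(x)e^{-s^2/3},\qquad\int s^j\{f_x(s)-\tilde f_x(s)\}\,ds=0\quad(0\le j<k).$$

Draw $n$ independent pairs $(X_i,S_i)$, with a given law for $X_i$ and with $S_i\mid X_i\sim f_{X_i}$. Set $Z_i=S_iu+G_i$, where the $G_i$ are independent $MVN(0,I_p)$ vectors. Let $\mathbb P$ be the law of $(X_i,Z_i)_{i\le n}$, and define $\tilde{\mathbb P}$ likewise from $\tilde f$. There is $C=C(k,C_0)$ such that:

- **a.** if $u$ is fixed, then $\mathrm{TV}^2(\mathbb P,\tilde{\mathbb P})\le Cn\,E\{t(X)^2\}\,\|u\|^{2k}$;
- **b.** if $u\sim MVN(0,\theta I_p)$ is drawn once, independently, and is not observed, then

$$\mathrm{TV}^2(\mathbb P,\tilde{\mathbb P})\le Cn\,E\{t(X)^2\}\,(np\theta^2+\theta\sqrt p)^k.$$

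For $\theta=1/p$ and $n\ge\sqrt p$, the bound in (b) is of order $n(n/p)^k$. Neither law of $S$ has to share any moment with a normal law, and $E(S\mid X)$ may vary with $X$.

**Theorem 3**—For $k=1,\dots,4$, there is $c_1>0$, depending only on $\tau$, such that

$$\inf_{\hat g}\sup_{\mathcal P_k}E\,\mathcal E(\hat g)\ge c_1\phi_k.$$

The infimum is over all procedures, linear or not. The bound remains true if the Bayes rule is known to be linear and the first coordinate of $\Delta$ is known to be positive.

The last two restrictions are the ones used by Wang et al. (2013) for their linear theory and for identifiability. Theorems 1 and 3 immediately give the following.

**Corollary 1**—Fix $\delta$. The minimax excess risk over $\mathcal P_k$ tends to zero if and only if

$$n\big/\big(q+\sqrt{pq}+p^{k/(k+1)}\big)\to\infty.$$

For fixed $q$ and $p^{4/5}\le n\le p$, the minimax excess risk in the unrestricted case is of order $p^2/n^{5/2}$.

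Wang et al. (2013) also suggested extensions to several classes and to imperfect reference diagnoses. Let $D\in\{1,\dots,K\}$, and let $X$ be uniform on $\{0,1,\dots,K\}$. One may think of $X$ as a reference test with an indeterminate outcome $0$. Write $\eta_{xd}=\Pr(D=d\mid X=x)$, and assume (c.1) together with:

- **(c.4)** The matrix $(\eta_{xd})_{1\le x,d\le K}$ has smallest singular value at least $\gamma$, and $\eta_{dd}\ge\eta_{xd}+\gamma$ for $x\notin\{0,d\}$.
- **(c.5)** $\|\mu_d\|\le M$. For $d\ne d'$, $\|\mu_d-\mu_{d'}\|\ge1$ and $\Sigma_d-\Sigma_{d'}$ has nuclear norm at most $M^2$.

**Theorem 4**—Fix $K\ge2$, and fix $\gamma$ sufficiently small and $M$ sufficiently large in terms of $K$. Consider the minimax excess misclassification rate, relative to the Bayes rule based on $X$, under (c.1), (c.4) and (c.5).

- **a.** For some $c_K>0$, it is at least $c_K$ whenever $n\le c_Kp^{2K/(2K+1)}$.
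- **b.** It tends to zero if $p\to\infty$ and $n/p^{2K/(2K+1)}\to\infty$.

Thus $o(p)$ subjects suffice in this model for every fixed $K$, but no exponent below one works for all $K$.

## 4 Least Favorable Examples

Theorem 3 rests on pairs of models $P,Q$ that disagree about the Bayes rule but give a scalar variable $S$ the same first $k-1$ moments at every value of $X$. For $0<t\le1/2$, the table lists the laws of $S$ in the non-diseased and diseased classes, in that order.

| $k$ | Model $P$ | Model $Q$ | $o$ |
|---|---|---|---|
| 2 | $N(0,1)$; $N(1,1)$ | $N(0,1)$; $N(1-t,1)$ | $0$ |
| 3 | $N(0,1)$; $N(1,1)$ | $N(\frac t2,1+\frac{t(2-t)}4)$; $N(1-\frac t2,1+\frac{t(2-t)}4)$ | $\frac12$ |
| 4 | $N(0,1)$; $N(1,1+\frac{1-2t}3)$ | $N(0,1)$; $N(1-t,1+\frac{1-t^2}3)$ | $0$ |

The disease probabilities are linked by

$$\eta_P(x)-o=(1-t)\{\eta_Q(x)-o\}.\tag{3}$$

For $k=2$, both conditional means equal $(1-t)\eta_Q$. For $k=3$, both models have $E(S-\frac12\mid X)=(1-t)(\eta_Q-\frac12)$ and $E\{(S-\frac12)^2\mid X\}=5/4$. For $k=4$, the laws

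$$N\Big(1-t,\frac{1-t^2}3\Big)\quad\text{and}\quad t\,N(0,0)+(1-t)\,N\Big(1,\frac{1-2t}3\Big)$$

both have first three moments $1-t$, $\frac23(1-t)(2-t)$ and $2(1-t)^2$. Convolving with $N(0,1)$ preserves the agreement, and (3) then gives three matching conditional moments.

The last example shows the obstacle. Up to third moments, a diseased class with a slightly inflated variance looks like a different diseased class contaminated by healthy subjects.

## 5 Discussion

The exponents above $1/2$ come entirely from locating the cutoff. The case 1 procedure does not use $\tau$, and for $\tau=\pi$ the risk is proportional to the sum of the false positive and false negative rates. Hence, under (c.1)–(c.3) with fixed $q$ and $\delta$, the best linear rule for Youden's index can be learned with $n\gg\sqrt p$. Minimizing the misclassification rate in the same model takes $n\gg p^{4/5}$.

These are worst-case results, and we have not studied the constants numerically. A prespecified strong marker, or a sparse $\Delta$, can reduce the dependence on $p$. The first two steps of our procedure take $O(np)$ operations, but the last is an exact optimization that is efficient only for small $q$. Theorem 4 identifies a threshold rather than a full rate, and we do not know whether its upper bound needs the nuclear norm condition.

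## APPENDIX

### Proof of Theorem 1

Constants implied by $\lesssim$ and $\asymp$ depend only on $\gamma$ and $M$. We first condition on $U$ and suppose that $a>0$.

*The identities (2).* Put $y=as+bs^2/2$ and $w=\pi(1-\pi)$. By conditional independence,

$$\log Ee^{sT}=m_{-1}s+\frac{v_{-1}s^2}2+\pi y+\frac{wy^2}2+\frac{w(1-2\pi)y^3}6+\frac{w(1-6w)y^4}{24}+O(s^5),$$

$$\frac{\mathrm{Cov}(H,e^{sT})}{Ee^{sT}}=\frac{\rho(e^y-1)}{1-\pi+\pi e^y}=\rho\Big\{y+\frac{(1-2\pi)y^2}2+\frac{(1-6w)y^3}6\Big\}+O(s^4).$$

The coefficient of $s^j/j!$ in the second expansion is $\psi_j$. Comparing coefficients and using $(1-6w)a^2=\beta^2-2\alpha$ gives $\psi_1=\rho a$ and

$$r_2=\beta+c,\quad r_3=3\beta c+\beta^2-2\alpha,\quad\kappa_3=\alpha(r_2+2c),\quad\kappa_4=\alpha(r_3+3cr_2).\tag{4}$$

Substitution yields (2).

*Stability of the cutoff.* Suppose $a\le1$. Let $\varepsilon$ be the largest absolute error among the sample versions of $ET,\psi_1,\psi_2,\psi_3,\kappa_3,\kappa_4$. Each error is a polynomial in sample moments of $(H,T_0)$ that vanishes at the population moments. These variables have bounded moments of every order, so $E\varepsilon\lesssim n^{-1/2}$. We claim that, for a small constant $c_0$,

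$$\varepsilon\le c_0a^k\quad\text{implies}\quad|\hat\xi-\xi|\lesssim\varepsilon a^{1-k}.\tag{5}$$

Case 1 is immediate, since then $\xi=ET$. In the other cases, $\psi_1\ge\gamma a$ gives $|\hat r_j-r_j|\lesssim\varepsilon(1+|r_j|)/a$.

In cases 2 and 3 we have $c=0$ and $|r_j|\le1$. Thus $|\hat\beta-\beta|\lesssim\varepsilon/a$ and $|\hat a-a|\le|\hat a^2-a^2|/a\lesssim\varepsilon/a^2$. Since $\hat a$ does not enter (1) when $\tau=1/2$, this proves (5) in both cases.

In case 4, put $L=a+|c|$, so that $a\le L\lesssim1/a$. By (c.3), $w\ge\gamma^2$, and hence $\alpha\asymp a^2$. From (2) and (4),

$$|r_2|\lesssim L,\quad|r_3|\lesssim aL,\quad|\kappa_3|\lesssim a^2L,\quad|\kappa_4|\lesssim a^2L^2,\quad F_1\asymp L^2,\quad F_2\asymp a^2L^2.$$

Let $e=\varepsilon/(a^3L)\le c_0$. The errors in $r_2,r_3,\kappa_3,\kappa_4$ are at most of order $\varepsilon/a^2$, $\varepsilon/a$, $\varepsilon$, $\varepsilon$. Each is therefore at most of order $e$ times the corresponding bound just displayed. It follows that the errors in $F_1,F_2,F_3$ are at most of order $eL^2$, $ea^2L^2$, $ea^2L^3$. For small $c_0$,

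$$|\hat F_3/\hat F_2-c|\lesssim eL,\qquad|\hat F_2/\hat F_1-\alpha|\lesssim ea^2.$$

Hence $|\hat\beta-\beta|\lesssim eL=\varepsilon/a^3\le c_0a$. Since $|\beta|\le a$, we also have $|\hat a^2-a^2|\lesssim aeL$, so $|\hat a-a|\lesssim eL$. This proves (5).

*The risk given $U$.* Up to an additive constant, $R(g)=-E[\{\eta(X)-\tau\}I\{g(X)=1\}]$. Let $\mathbf P_n$ be the empirical law of the remaining subjects and $\mathbf P$ their true law. By (1) and the definition of $\hat g$,

$$a\,\mathcal E(\hat g)\le|\hat\xi-\xi|+2\sup_A\big|(\mathbf P_n-\mathbf P)\{(T-\xi)I(X\in A)\}\big|,$$

where $A$ ranges over half-spaces. These have VC dimension $q+1$. The maximal inequality for VC classes (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1) bounds the expected supremum by a constant times $\{qE(T-\xi)^2/n\}^{1/2}$.

When $\varepsilon>c_0a^k$, we use $\mathcal E\le1\le\varepsilon/(c_0a^k)$. When $a>1$, we apply the whole argument to $T/a$, which leaves the procedure unchanged. With $\bar a=\min(a,1)$, we conclude that

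$$E\{\mathcal E(\hat g)\mid U\}\lesssim n^{-1/2}\big(\sqrt q\,\bar a^{-1}+\bar a^{-k}\big).\tag{6}$$

*Averaging over $U$.* For every unit vector $v$,

$$E\{v^T(U-\rho\Delta)\}^4\lesssim\{1+(v^T\Delta)^2\}^2/n^2.$$

Taking $v=\Delta/\|\Delta\|$ and using Chebyshev's inequality, the event $\Omega=\{\Delta^TU\ge\gamma\|\Delta\|^2/2\}$ fails with probability $\lesssim1/(n\delta^2)\le1/(n\lambda)$. Taking coordinate vectors and using Minkowski's inequality gives $E\|U\|^4\lesssim(\|\Delta\|^2+p/n)^2$. On $\Omega$ we have $a\ge\gamma\|\Delta\|^2/(2\|U\|)$, so

$$E(\bar a^{-4}I_\Omega)\lesssim1+\Big(\frac1{\|\Delta\|^2}+\frac p{n\|\Delta\|^4}\Big)^2\lesssim\lambda^{-2}.$$

By Jensen's inequality, $E(\bar a^{-j}I_\Omega)\lesssim\lambda^{-j/2}$ for $j\le4$. Combining this with (6) and $\mathcal E\le1$ proves the theorem. ∎

### Proof of Theorem 2

Condition on $X_1,\dots,X_n$. Put $t_i=t(X_i)$ and $\nu_i=\tilde f_{X_i}-f_{X_i}$. For $0\le\zeta\le1$, let the $S_i$ be independent with densities $f_i=f_{X_i}+\zeta\nu_i$. Let $L(z\mid S)$ be the density of all the markers given $S=(S_1,\dots,S_n)^T$, with $u$ integrated out in part (b). Let $m_\zeta$ be their marginal density, and let $I(\zeta)$ be its Fisher information. Then

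$$\mathrm{TV}^2(m_0,m_1)\le\int(\sqrt{m_1}-\sqrt{m_0})^2\le\frac14\int_0^1I(\zeta)\,d\zeta.\tag{7}$$

*A representation of the score.* Define

$$\omega_i(s)=\int_s^\infty\frac{(y-s)^{k-1}}{(k-1)!}\,\nu_i(y)\,dy.$$

Then $\omega_i^{(k)}=(-1)^k\nu_i$. By the moment conditions, $\omega_i(s)$ is also minus the same integral over $(-\infty,s)$. Using the first form for $s\ge0$ and the second for $s<0$ shows that $\omega_i$ and its first $k$ derivatives are bounded by $Ct_ie^{-s^2/3}$. Put $W_i=\omega_i(S_i)/f_i(S_i)$. Since $\omega_i^2/f_i\le Ct_i^2e^{-s^2/15}$,

$$EW_i^2\le Ct_i^2,\qquad E(W_i^2S_j^{2k})\le Ct_i^2\quad\text{for all }i,j.\tag{8}$$

For fixed $z$, the derivatives of $L$ in $S$ grow at most polynomially. Integrating by parts $k$ times in $S_i$ gives

$$\partial_\zeta m_\zeta(z)=\sum_i\int L\,\nu_i(S_i)\prod_{j\ne i}f_j(S_j)\,dS=\int\Psi L\prod_jf_j(S_j)\,dS,\qquad\Psi=\sum_iW_i\frac{\partial_i^kL}L.$$

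The score is thus the conditional mean of $\Psi$ given the markers, and $I(\zeta)\le E\Psi^2$. With $e_i$ the $i$th coordinate vector, define, for $a,b$ near zero,

$$J_{ij}(a,b)=\int\frac{L(z\mid S+ae_i)\,L(z\mid S+be_j)}{L(z\mid S)}\,dz.$$

Differentiating this Gaussian integral under the integral sign gives

$$E(\Psi^2\mid S)=\sum_{i,j}W_iW_j\,\partial_a^k\partial_b^kJ_{ij}(0,0).\tag{9}$$

In part (a), $J_{ij}=\exp\{ab\|u\|^2I(i=j)\}$, so (9) equals $k!\,\|u\|^{2k}\sum_iW_i^2$. Part (a) follows from (7), (8) and averaging over the $X_i$.

*The kernel in part (b).* Given $S$, the $p$ columns of the marker matrix are independent $MVN(0,V)$ vectors, where $V=I_n+\theta SS^T$. Put

$$E_i=V^{-1/2}[\,S,\ e_i\,],\qquad M_a=\begin{pmatrix}0&a\\a&a^2\end{pmatrix},\qquad A=\theta E_iM_aE_i^T,\qquad B=\theta E_jM_bE_j^T.$$

Replacing $S$ by $S+ae_i$ changes $V$ to $V^{1/2}(I+A)V^{1/2}$. For one column, the integral defining $J_{ij}$ equals

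$$\big[\det(I+A)\,\det\{(I+A)^{-1}+(I+B)^{-1}-I\}\,\det(I+B)\big]^{-1/2}=\det(I-AB)^{-1/2}.$$

Therefore $J_{ij}=\det(I-AB)^{-p/2}$. We bound its analytic continuation for complex $|a|,|b|\le R$, where

$$R=\frac1{8\sqrt\Lambda},\qquad\Lambda=p\theta^2\|S\|^2+\theta\sqrt p.$$

On this set, $\|A\|,\|B\|\le\theta(2R\|S\|+R^2)\le1/(3\sqrt p)$. Since $AB$ has rank at most two, $|\det(I-AB)-1|\le1/(3p)$. For complex $|x|\le1/(3p)$ we have $|(1+x)^{-p/2}-1|\le p|x|$. Thus $J_{ij}$ is analytic on the set, and

$$|J_{ij}-1|\le p\,|\det(I-AB)-1|\le1.\tag{10}$$

For $i\ne j$ we need a smaller bound. The Sherman–Morrison formula gives

$$\Gamma:=E_i^TE_j=\frac1{1+\theta\|S\|^2}\begin{pmatrix}\|S\|^2&S_j\\S_i&-\theta S_iS_j\end{pmatrix},\qquad\det\Gamma=-\frac{S_iS_j}{1+\theta\|S\|^2}.$$

Expanding $\det(I-AB)=\det(I_2-\theta^2M_a\Gamma M_b\Gamma^T)$ yields

$$\begin{aligned}\det(I-AB)-1={}&-2\theta^2ab\,\Gamma_{12}\Gamma_{21}-2\theta^2ab\,\Gamma_{11}\Gamma_{22}-2\theta^2ab\,\Gamma_{22}(a\Gamma_{21}+b\Gamma_{12})\\&-\theta^2a^2b^2\Gamma_{22}^2+\theta^4a^2b^2(\det\Gamma)^2.\end{aligned}$$

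Let $y=\theta^2R^2|S_iS_j|$, so that $y\le|S_iS_j|/(64p\|S\|^2)\le1/64$. Using $\theta R\|S\|\le1/8$, the five terms are bounded in modulus by $2y$, $2y$, $y/2$, $y^2$ and $y^2$. Their sum is at most $5y$, and (10) gives

$$|J_{ij}-1|\le|S_iS_j|/\|S\|^2\qquad(i\ne j).\tag{11}$$

*Conclusion.* Apply Cauchy's estimate to $J_{ij}-1$ in (9), using (10) for $i=j$ and (11) otherwise. By the Cauchy–Schwarz inequality,

$$E(\Psi^2\mid S)\le(k!)^2R^{-2k}\Big\{\sum_iW_i^2+\frac{(\sum_i|W_iS_i|)^2}{\|S\|^2}\Big\}\le2(k!)^2(64\Lambda)^k\sum_iW_i^2.$$

Since $\|S\|^{2k}\le n^{k-1}\sum_jS_j^{2k}$, (8) implies

$$I(\zeta)\le C(np\theta^2+\theta\sqrt p)^k\sum_it_i^2.$$

Now use (7) and average over the $X_i$. ∎

### Proof of Theorem 3

We prove the bound for every $n\ge1$, and we may assume $n\delta^2\ge\sqrt p$. Indeed, minimax risk is non-increasing in $n$. At $n=\lceil\sqrt p/\delta^2\rceil$ we have $n\lambda\le4$, so the asserted bound is already a positive constant there.

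*Embedding scalar models.* We use scalar models in which $S$ is independent of $X$ given $D$, and $S\mid D=d\sim N(m_d,v_d)$ with

$$m_d\in[0,1],\qquad m_1-m_{-1}\ge1/2,\qquad v_d\in[1,4/3].$$

The conditional densities of $S$ given $X$ then satisfy the envelope conditions of Theorem 2. Their derivatives in $m_d$, $v_d$ and $\eta(x)$ are bounded by $Ce^{-s^2/3}$.

Set $Z=Su+G$. Then $\mu_d=m_du$ and $\Sigma_d=I+v_duu^T$, so (c.1) and (c.2) hold whenever $2\delta\le\|u\|\le4\delta$. We choose $u$ in one of two ways.

- If $p<64$ or $p\le n\delta^2$, take $u=2\delta e_1$. Here $\delta^2\le8\lambda$.
- Otherwise, draw $u$ from $MVN(0,\theta I_p)$ with $\theta=8\delta^2/p$, conditioned on $2\delta\le\|u\|\le4\delta$. Here $np\theta^2+\theta\sqrt p\le72\lambda$. By Chebyshev's inequality, the conditioning event fails with probability at most $8/p\le1/8$.

In both cases, two scalar models satisfying the hypotheses of Theorem 2 give data laws with

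$$\mathrm{TV}\le C\big[n\lambda^kE\{t(X)^2\}\big]^{1/2}+1/4.\tag{12}$$

The Bayes rule does not depend on $u$, so it suffices to bound the risk averaged over $u$.

*The term $(n\lambda^k)^{-1/2}$ for $k=2,3,4$.* Let $X$ equal $e_1,-e_1,e_2$ with probabilities $1/4,1/4,1/2$. Use the pair in Section 4, with

$$\eta_Q(e_1)=1,\qquad\eta_Q(-e_1)=0,\qquad\eta_Q(e_2)=o+\frac{2(\tau-o)}{2-t}.$$

For $t$ small in terms of $\tau$, these are probabilities. Both models have $\rho\ge1/8\ge\gamma$ and belong to $\mathcal P_k$. By (3),

$$\eta_Q(e_2)-\tau=\tau-\eta_P(e_2)=\frac{(\tau-o)t}{2-t},$$

and $\tau\ne o$ in each case. The two Bayes rules are therefore $\mathrm{sign}(x_1\pm x_2)$, with opposite signs. A wrong decision at $e_2$ costs at least $|\tau-o|t/4$.

All parameters of the two models differ by $O(t)$, so (12) applies with $t(x)\le Ct$. Take $t$ to be a small multiple of $\min\{1,(n\lambda^k)^{-1/2}\}$. Then $\mathrm{TV}\le1/2$, and any procedure errs at $e_2$ with probability at least $1/4$ under one of the models. Its worst-case excess risk is at least $|\tau-o|t/16$.

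*The term $\{q/(n\lambda)\}^{1/2}$.* Use the class laws $N(0,1)$ and $N(1,1)$. Give each of $\pm e_1$ probability $1/4$, and each of $\pm e_2,\dots,\pm e_q$ probability $1/\{4(q-1)\}$. For $\sigma\in\{-1,1\}^{q-1}$ and $t\le\tau(1-\tau)$, set

$$\eta(\pm e_1)=\tau\pm\tau(1-\tau),\qquad\eta(\pm e_j)=\tau\pm t\sigma_j\quad(2\le j\le q).$$

These models have $\pi=\tau$, a common covariance, and $\rho=\tau(1-\tau)/2$. They belong to $\mathcal P_k$ in every case, and their Bayes rules are $\mathrm{sign}(x_1+\sum_j\sigma_jx_j)$.

For two sign vectors that differ in one coordinate, (12) applies with $k=1$ and $E\{t(X)^2\}\le Ct^2/q$. Taking $t$ to be a small multiple of $\min[1,\{q/(n\lambda)\}^{1/2}]$ gives $\mathrm{TV}\le1/2$. By Assouad's lemma (Tsybakov 2009, Theorem 2.12), for some $\sigma$ the expected number of $j$ with $\hat g(e_j)\ne\sigma_j$ is at least $(q-1)/4$. The excess risk is then at least $t/16$.

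The larger of the two bounds is at least a constant times $\phi_k$. For $k=1$, the second bound suffices.

*The sign restriction on $\Delta$.* For $p=1$, it already holds. For $p\ge2$, carry out the construction in dimension $p-1$, which changes $\lambda$ by a factor of at most two. Then prepend a coordinate $\epsilon>0$ to $u$. For small $\epsilon$, (c.1) and (c.2) still hold. As $\epsilon\to0$, each data law converges in total variation to the one in which the first marker is independent noise, so the same lower bound follows. ∎

### Proof of Theorem 4

*Part (a).* Let $x_1<\dots<x_K$ and $w_1,\dots,w_K$ be the nodes and weights of the Gauss quadrature for $N(0,1/3)$. It is exact through degree $2K-1$. Hence $\sum_dw_dN(x_d,1)$ and $N(0,4/3)$ have the same first $2K-1$ moments. Put $d_*=\lceil K/2\rceil$, fix $d_0\ne d_*$, and choose $h<1/2$ with $h>(1-h)\max_dw_d$.

In model $Q$, class $d_*$ has $S\sim N(0,4/3)$, and every other class has $S\sim N(x_d,1)$. Set $\eta_{dd}=1$ for $d\ge1$, $\eta_{0d_*}=1-h$ and $\eta_{0d_0}=h$.

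In model $P$, every class has $S\sim N(x_d,1)$. Its class probabilities are obtained from those of $Q$ by reassigning each member of class $d_*$ to class $d$ with probability $w_d$.

The conditional moments of $S$ given $X$ agree through order $2K-1$. Both models have distinct class means and satisfy (c.4) for small $\gamma$. At $X=0$, the Bayes class is $d_*$ under $Q$ and $d_0$ under $P$, with margins depending only on $K$.

Set $Z=Su+G$, with $u\sim MVN(0,A_KI_p/p)$ conditioned on $A_K/2\le\|u\|^2\le2A_K$. For a large constant $A_K$, and then for large $M$, (c.1) and (c.5) hold. Theorem 2(b) with $k=2K$ gives

$$\mathrm{TV}\le C_K\{n(n/p+p^{-1/2})^{2K}\}^{1/2}+16/p.$$

This is at most $1/2$ if $n\le c_Kp^{2K/(2K+1)}$ with $c_K$ small. The two-point argument used for Theorem 3 proves (a).

*Part (b).* By discarding subjects, we may assume $n\le p$. Draw independent standard normal variables $g_1,\dots,g_K$, and set $g_0=0$. Let $U$ be the average of $g_{X_i}Z_i$ over half of the sample. On the other half put $T=U^TZ$, which has class means $m_d=U^T\mu_d$ and class variances $v_d=U^T\Sigma_dU$.

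Write $z_x=E(Z\mid X=x)$. Then

$$E(U\mid g)=\frac1{K+1}\sum_{x=1}^Kg_xz_x,\qquad\mathrm{Cov}(U\mid g)\preceq\frac{C\|g\|^2}nI.$$

Thus $E(UU^T)\preceq CI$ and $E\|U\|^2\le Cp/n$. The nuclear norm condition gives $E|v_d-v_{d'}|\le C$.

By (c.4), $\mu_d-\mu_{d'}=\sum_{x\ge1}y_xz_x$ for some $y$ with $\|y\|\le\sqrt2/\gamma$. Consequently $\sum_{x\ge1}\{(\mu_d-\mu_{d'})^Tz_x\}^2\ge\gamma^2/2$. So $m_d-m_{d'}$ is the sum of a normal variable with variance bounded away from zero and an $O_p(n^{-1/2})$ term. For each $\epsilon>0$ there is therefore a constant $B$ such that, for large $n$, with probability at least $1-\epsilon$,

$$|m_d|\le B,\qquad|m_d-m_{d'}|\ge1/B,\qquad|v_d-v_{d'}|\le B,\qquad v_d\le Bp/n\qquad(d\ne d').$$

Condition on such a $U$. Let $\sigma^2=\mathrm{Var}(T\mid X=0)$ and $b_d=v_d-\sigma^2$, so that $|b_d|\le B+B^2$. Let $\Phi(m,b)$ be the vector of Taylor coefficients of $e^{ms+bs^2/2}$ through degree $2K$. The corresponding vector for $e^{-\sigma^2s^2/2}E(e^{sT}\mid X=x)$ is

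$$h_x=\sum_d\eta_{xd}\Phi(m_d,b_d).$$

Its entry of degree $l$ is a polynomial in conditional moments of $T$, homogeneous of degree $l$ under rescaling of $T$. Since $T\sqrt{n/p}$ has bounded moments, the sample version satisfies

$$\|\hat h_x-h_x\|=O_p\{(p/n)^Kn^{-1/2}\}=o_p(1),$$

uniformly over the model.

We next show that $(h_0,\dots,h_K)$ determines the parameters. Kalai, Moitra and Valiant (2010) proved that a nontrivial linear combination of $m$ normal densities with distinct variances has at most $2(m-1)$ zeros. By perturbing the variances, any nonzero combination of $K+1$ normal densities has at most $2K$ sign changes. Some polynomial of degree at most $2K$ has the same sign pattern, so the moments of the combination through order $2K$ cannot all vanish. Adding a common constant to all the $b$'s acts on $\Phi$ by an invertible linear map. Hence the vectors $\Phi(m,b)$ for any $K+1$ distinct pairs $(m,b)$ are linearly independent.

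Suppose two parameter values give the same $h$. By (c.4), the vectors $\Phi(m_d,b_d)$ of each have the same span as $h_1,\dots,h_K$. By linear independence, the two collections of pairs $(m_d,b_d)$ agree up to a permutation, and so do the columns of $\eta$. The second part of (c.4) forces this permutation to be the identity.

The map $(\eta,m,b)\mapsto h$ is thus continuous and injective on the compact set defined by (c.4) and the above bounds on $m$ and $b$. Its inverse is uniformly continuous. The minimum distance estimator over this set therefore satisfies $\max_{x,d}|\hat\eta_{xd}-\eta_{xd}|=o_p(1)$ uniformly. The rule $x\mapsto\arg\max_d\hat\eta_{xd}$ has excess misclassification rate at most twice this maximum. The limit superior of the minimax risk is then at most $\epsilon$, and $\epsilon$ was arbitrary. ∎
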